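# PAC-Bayesian Compression Bounds on the Prediction Error of Dense Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Graepel, Herbrich and Shawe-Taylor bounded the average prediction error of consistent kernel classifiers with $d$ non-zero coefficients by $L/(m-d)$, where $m$ is the sample size and $L$ is a PAC-Bayesian complexity term. They asked for a bound that covers dense expansions. We give one: the remaining $m-d$ coefficients need only be small compared with the margin. Our bound contains theirs with the same constants, and it allows general posteriors and training errors.

Density costs only a multiplicative factor, whereas margin and stability bounds pay an additive term that can be far larger than $L/m$. Suppose the small coefficients have size at most $\tau$. For positive semidefinite kernels the factor is bounded once the margin is of order $\tau\log(em/L)$, and it tends to one beyond that scale. We prove that this scale is optimal.

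For arbitrary bounded kernels a margin of order $\tau\sqrt L$ is necessary. For single classifiers and subsets we show that it is also sufficient, up to a factor $\log m$ if margin errors are counted exactly and up to a constant if they are counted softly.

## 1. Introduction

A classifier that can be rebuilt from $d$ of its $m$ training examples has in effect been tested on the other $m-d$. This observation of Littlestone and Warmuth (1986) was combined with the PAC-Bayesian framework (McAllester, 1999) by Graepel et al. (2005), who placed a prior $\mathbf P$ on the coefficients of a kernel expansion. Their Theorem 6 states that, with probability at least $1-\delta$, every set $A$ of consistent coefficient vectors with $d$ non-zero entries has average prediction error at most

$$\frac{L}{m-d},\qquad L=\log\frac1{\mathbf P(A)}+2\log m+\log\frac1\delta+1. \tag{1}$$

The bound is void when every coefficient is non-zero, as it is for a Parzen window classifier. The treatment of such dense hypotheses is the open question with which their paper ends.

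Compression bounds have since been extended to general posteriors (Laviolette and Marchand, 2005) and sharpened for stable schemes (Bousquet et al., 2020; Hanneke and Kontorovich, 2021; Campi and Garatti, 2023). These results still need examples that lie outside the compression set. Germain et al. (2011) treat a dense expansion as a majority vote of compressed voters, and so work with the margin relative to the total weight of the vote. Bazinet et al. (2026) certify a surrogate and then measure its disagreement with the classifier.

Two other theories apply to dense expansions directly. One is that of margin bounds, whose optimal form for halfspaces is due to Larsen and Schalburg (2025). The other is uniform stability (Bousquet and Elisseeff, 2002), which now has versions for data-dependent hypothesis sets (Foster et al., 2019), with fast rates (Klochkov and Zhivotovskiy, 2021), and without logarithmic factors (Nguyen-Cung and Nguyen, 2026). For a Parzen classifier with coefficients $\tau$ and margin $\gamma$, both contain an *additive* term of order at least $\tau/\gamma$. They therefore reach the rate (1) only when $\gamma$ is at least of order $\tau m/L$.

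We show that for positive semidefinite kernels a margin of order $\tau\log(em/L)$ is enough. In Section 3 we bound the moments of the prediction error by exchanging a few training examples for misclassified test examples. Counting the hypotheses obtained by rearranging a sample and a ghost sample is an idea of Cannon et al. (2002) and Herbrich and Williamson (2002). Moments of the risk were studied through exchangeability by Campi and Garatti (2008) and by Dwork and Feldman (2018). Combining the two ideas pays off because a ghost sample made entirely of errors can be very small. The hypotheses to be counted then lie in a small $\ell_1$ ball.

Section 4 contains the main result, Theorem 2, together with a soft margin version for indefinite kernels. In Section 5 we prove lower bounds on the margin required. They show that definiteness of the kernel, which plays no part in (1), matters greatly for dense expansions.

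## 2. Learning Task and Notation

Logarithms are natural, $[n]:=\{1,\dots,n\}$, and all functions are assumed measurable.

**Definition 1 (Training sample and prediction error).** Let $\mathcal Z:=\mathcal X\times\{-1,+1\}$. A *training sample* $\boldsymbol z=(z_1,\dots,z_m)$ consists of examples $z_j=(x_j,y_j)$ drawn IID from a distribution on $\mathcal Z$. The *prediction error* of a classifier is the probability that it misclassifies a fresh example.

**Definition 2 (Kernel classifiers).** Given $k:\mathcal Z\times\mathcal X\to\mathbb R$ and $\boldsymbol\alpha\in\mathbb R^m$, put

$$f_{\boldsymbol\alpha,\boldsymbol z}(x):=\sum_{j=1}^m\alpha_jk(z_j,x).$$

We write $R=R(\boldsymbol\alpha,\boldsymbol z)$ for the prediction error of $\operatorname{sign}f_{\boldsymbol\alpha,\boldsymbol z}$, with any fixed convention for $\operatorname{sign}0$. The kernel is *bounded* if $|k|\le1$. It is *Hilbertian* if $k(z,x)=\langle\psi(z),\phi(x)\rangle$ for two maps $\psi,\phi$ into the unit ball of a real Hilbert space.

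If $k_0$ is positive semidefinite with $k_0(x,x)\le1$, then both $k_0(x_j,x)$ and $y_jk_0(x_j,x)$ define Hilbertian kernels.

**Definition 3 (Margin errors).** For $\gamma\ge0$, let $q_\gamma=q_\gamma(\boldsymbol\alpha,\boldsymbol z)$ be the number of training examples that are misclassified or satisfy $y_jf_{\boldsymbol\alpha,\boldsymbol z}(x_j)<\gamma$.

**Definition 4 (Small coefficients).** For $0\le d<m$ and $\tau\ge0$, let $A_{d,\tau}$ be the set of $\boldsymbol\alpha\in\mathbb R^m$ with $|\alpha_j|>\tau$ for at most $d$ indices $j$. We put $n:=m-d$.

The $d$ large coefficients are unrestricted. For $\tau>0$ no coefficient needs to vanish.

**Definition 5 (Complexity of a posterior).** Given a prior $\mathbf P$ on $\mathbb R^m$, a posterior $\mathbf Q\ll\mathbf P$ and $\delta\in(0,1]$, put

$$L:=\mathrm{KL}(\mathbf Q\|\mathbf P)+2\log m+\log\frac1\delta+1.$$

Define $L_\infty$ in the same way with $\log\|d\mathbf Q/d\mathbf P\|_\infty$ in place of the KL divergence.

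For $\mathbf Q=\mathbf P(\cdot\mid A)$, which includes the case of a single classifier, both $L$ and $L_\infty$ equal the quantity in (1). A bound involving an infinite complexity is understood to be trivial.

We distinguish three cases throughout, writing $\rho:=\tau/\gamma$ in the last two.

- **(S)** The sparse case: $\tau=0$, $\gamma\ge0$ and $k$ is arbitrary.
- **(H)** The Hilbertian case: $\tau,\gamma>0$ and $k$ is Hilbertian.
- **(B)** The bounded case: $\tau,\gamma>0$ and $k$ is bounded.

## 3. Moment Bounds for Data-Dependent Hypotheses

### 3.1. Covering by Sampling and Perceptron Updates

The first lemma combines Maurey's sampling argument (Pisier, 1981; Williamson et al., 2000) with the use of mistake bounds to construct covers (Zhang, 2002). Both tools are known. We give the proof to fix the constants.

**Lemma 1 (Covering).** *Let $N\ge2$, $K\in[-1,1]^{N\times N}$ and $t>0$. There is a set $V\subset\mathbb R^N$ with*

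$$\log|V|\le16t^2\log^2(2N)$$

*such that, whenever $\|\beta\|_1\le t$, some $v\in V$ satisfies $\|K\beta-v\|_\infty<\frac12$. If $K_{il}=\langle a_i,b_l\rangle$ for vectors in the unit ball of a Hilbert space, there is such a set with*

$$\log|V|\le8t\log(e+eN/t).$$

*Proof.* For $t<\frac12$ take $V=\{0\}$. Otherwise write $\beta$ as the mean of a random vector with values in the $2N$ vertices of the $\ell_1$ ball of radius $t$. Let $\hat\beta$ be the average of $r$ independent copies of this vector.

By Hoeffding's inequality (Appendix A), $\|K\hat\beta-K\beta\|_\infty\ge\frac12$ has probability at most $2Ne^{-r/(8t^2)}$. This is less than one for

$$r=\lfloor8t^2\log(2N)\rfloor+1\le16t^2\log(2N).$$

Since $\hat\beta$ has at most $(2N)^r$ possible values, the first claim follows.

For the second claim take $r=\lceil2t\rceil\le4t$, and put $w=\sum_l\beta_lb_l$ and $\hat w=\sum_l\hat\beta_lb_l$. We have $\mathbf E\|\hat w-w\|^2\le t^2/r\le r/4$, so we can fix an outcome with $\|\hat w-w\|^2\le r/4$. As long as some $i$ has $|\langle a_i,\hat w-w\rangle|\ge\frac12$, make the perceptron update

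$$\hat w\leftarrow\hat w-\tfrac12\operatorname{sign}(\langle a_i,\hat w-w\rangle)\,a_i.$$

Each update lowers $\|\hat w-w\|^2$ by at least $\frac14$, so there are at most $r$ updates. The final vector $v=(\langle a_i,\hat w\rangle)_i$ has the required accuracy. It is determined by two multisets, each of at most $r$ elements from a set of size $2N$. Hence

$$|V|\le\binom{2N+r}{r}^2\le(e+2eN/r)^{2r}\le(e+eN/t)^{8t}.\qquad\square$$

### 3.2. Exchanging Training Examples for Errors

For $p>0$ define

$$g(p):=\begin{cases}0&\text{in case (S)},\\ 16\rho\log\big(e+\frac{em}{\rho p}\big)&\text{in case (H)},\\ 64\rho^2p\log^2(4m)&\text{in case (B)}.\end{cases}$$

**Theorem 1 (Moment bound).** *For any distribution on $\mathcal Z$, any fixed $\boldsymbol\alpha\in A_{d,\tau}$ and any $p\in[n]$,*

$$\mathbf E_{\boldsymbol z}\left[R^p\prod_{j=1}^p\frac{n+j}{q_\gamma+j}\right]\le e^{p\,g(p)}.$$

*Proof.* Renumber the positions so that $|\alpha_j|\le\tau$ for $j\le n$. Draw examples for the last $d$ positions; these will never be moved. Independently draw a pool of $N:=n+p\le2m$ examples $U_i=(X_i,Y_i)$.

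For each $I\subset[N]$ with $|I|=p$, form a training sample $\boldsymbol z^I$ as follows. Each position $j\in[n]\setminus I$ holds $U_j$. The positions in $[n]\cap I$ are filled, in increasing order, with the examples $U_l$ for which $l>n$ and $l\notin I$. There are exactly enough of these.

Call $I$ *failing* if the classifier built on $\boldsymbol z^I$ misclassifies $U_i$ for every $i\in I$. For fixed $I$, the sample $\boldsymbol z^I$ is IID and independent of $(U_i)_{i\in I}$. The left side of the theorem therefore equals

$$\binom Np\,\mathbf E_{\boldsymbol z}\left[R^p\binom{q_\gamma+p}{p}^{-1}\right]=\mathbf E\sum_{I\text{ failing}}\binom{q_\gamma(\boldsymbol\alpha,\boldsymbol z^I)+p}{p}^{-1}. \tag{2}$$

Now fix all the examples. We shall find a family of at most $e^{pg(p)}$ subsets of $[N]$ such that each failing $I$ has a member $D$ with

$$I\subseteq D,\qquad|D|\le q_\gamma(\boldsymbol\alpha,\boldsymbol z^I)+p. \tag{3}$$

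This suffices. At most $\binom{|D|}p$ sets $I$ are assigned to a given $D$, and each contributes at most $\binom{|D|}p^{-1}$ to the sum in (2).

In case (S) the classifier does not depend on $I$. The set of pool examples it misclassifies satisfies (3) for every failing $I$.

In the other cases put $s_i(I):=Y_if_{\boldsymbol\alpha,\boldsymbol z^I}(X_i)/\gamma$ for $i\in[N]$, and let $b:=s(\{n+1,\dots,N\})$. The samples defining $s(I)$ and $b$ differ in at most $p$ positions, each with a coefficient of size at most $\tau$. Hence

$$s(I)=b+K\beta(I),\qquad K_{il}:=Y_ik(U_l,X_i),\qquad\|\beta(I)\|_1\le2p\rho.$$

In case (H) we have $K_{il}=\langle Y_i\phi(X_i),\psi(U_l)\rangle$. In either case Lemma 1 with $t=2p\rho$ gives a set $V$ with $\log|V|\le pg(p)$. For $v\in V$ let $D_v:=\{i:b_i+v_i<\frac12\}$.

Given a failing $I$, choose $v$ with $\|K\beta(I)-v\|_\infty<\frac12$. If $i\in I$ then $s_i(I)\le0$, so $i\in D_v$. If $i\in D_v\setminus I$ then $U_i$ belongs to $\boldsymbol z^I$ and $s_i(I)<1$, so it is a margin error. This proves (3). □

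### 3.3. From Moments to Risk Bounds

Define

$$G(q,\ell):=q+\sqrt{2q\ell}+\ell.$$

This function is increasing in both arguments and jointly concave. The next lemma is deterministic.

**Lemma 2 (Inversion).** *Let $q,\Lambda\ge0$, $0\le\lambda\le n$ and $\ell\ge\Lambda+1+\frac12\log n$. Suppose that, for some function $g\ge0$,*

$$\lambda^p\le e^{\Lambda+pg(p)}\prod_{j=1}^p(q+j)\qquad\text{for all }p\in[n].$$

1. *If $g$ is non-increasing, then $\lambda\le e^{g(\lfloor\ell\rfloor)}G(q,\ell)$.*
2. *If $g(p)=cp$ with $c>0$, then $\lambda\le e^{3\sqrt{c\ell}}G(q,\ell)$.*

*Proof.* Write $G=G(q,\ell)$. We may assume that $\lambda=e^uG$ with $u>0$. Then $\kappa:=G-q$ satisfies $1\le\ell\le\kappa<n$. Put $F(s):=\log\frac G{q+s}$ and $S(p):=\sum_{j\le p}F(j)$. The hypothesis reads

$$pu+S(p)\le\Lambda+pg(p). \tag{4}$$

The function $F$ is convex and decreasing, and $F(\kappa)=0$. With $p^*:=\lfloor\kappa\rfloor$, the trapezoid rule gives $\int_1^\kappa F\le S(p^*)-\frac12F(1)$. Moreover $\int_0^1F\le F(1)+1$ and $F(1)\le\log n$. Thus

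$$S(p^*)+1+\tfrac12\log n\ \ge\ \int_0^\kappa F\ =\ \kappa-q\log\frac Gq\ \ge\ \ell.$$

The last step uses $G/q=1+w+w^2/2\le e^w$ for $w=\sqrt{2\ell/q}$; if $q=0$, the integral equals $\ell$. So $S(p^*)\ge\Lambda$, and (4) gives $u\le g(p^*)$. This proves the first claim, and also the second when $p^*\le\sqrt{\ell/c}$.

Otherwise take $p=\lceil\sqrt{\ell/c}\rceil\le p^*$. Since $S(p)\ge0$, (4) gives $u\le\ell/p+cp\le2\sqrt{c\ell}+c$. This suffices if $c\le\ell$. If $c>\ell$, then $u\le\log n\le2\ell\le2\sqrt{c\ell}$. □

## 4. PAC-Bayesian Bounds for Dense Expansions

### 4.1. The PAC-Bayesian Bound with Small Coefficients

**Theorem 2 (PAC-Bayesian bound for dense data-dependent classifiers).** *Fix $k,d,\tau,\gamma$ as in one of the three cases. For any prior $\mathbf P$, any distribution on $\mathcal Z$ and any $\delta\in(0,1]$, with probability at least $1-\delta$ over the training sample, every posterior $\mathbf Q$ with $\mathbf Q(A_{d,\tau})=1$ satisfies*

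$$\mathbf E_{\mathbf Q}[R]\le e^{\Delta}\;\frac{\bar q+\sqrt{2\bar qL}+L}{m-d}, \tag{5}$$

*where $\bar q:=\mathbf E_{\mathbf Q}[q_\gamma]$ and*

$$\Delta:=\begin{cases}0&\text{in case (S)},\\ 17\rho\log\big(e+\frac{em}{\rho^2L}\big)&\text{in case (H)},\\ 34\rho\sqrt{L_\infty}\,\log(4m)&\text{in case (B)}.\end{cases}$$

*Proof.* For $m\le3$ we have $L\ge m$ and there is nothing to prove, so let $m\ge4$. For $\boldsymbol\alpha\in A_{d,\tau}$ put

$$W:=\sum_{p=1}^ne^{-pg(p)}\frac{(nR)^p}{\prod_{j=1}^p(q_\gamma+j)},$$

and put $W:=0$ for other $\boldsymbol\alpha$. Theorem 1 gives $\mathbf E_{\boldsymbol z}W\le m$. By Fubini's theorem and Markov's inequality, $\mathbf E_{\mathbf P}[1+W]\le(m+1)/\delta$ with probability at least $1-\delta$. Fix such a sample.

Let $\ell_{\boldsymbol\alpha}:=\log(1+W)+1+\frac12\log m$. For $m\ge4$ we have $\sqrt m\,(m+1)\le e^{-2/5}m^2$, and hence $\mathbf E_{\mathbf P}[e^{\ell_{\boldsymbol\alpha}}]\le e^{3/5}m^2/\delta$. Changing the measure (Appendix A) gives

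$$\mathbf E_{\mathbf Q}[\ell_{\boldsymbol\alpha}]\le L-\tfrac25,\qquad\mathbf E_{\mathbf Q}[e^{\ell_{\boldsymbol\alpha}}]\le e^{L_\infty}. \tag{6}$$

For each $\boldsymbol\alpha\in A_{d,\tau}$, Lemma 2 applies with $\lambda=nR$, $q=q_\gamma$, $\Lambda=\log(1+W)$ and any $\ell\ge\ell_{\boldsymbol\alpha}$.

In case (S) take $\ell=\ell_{\boldsymbol\alpha}$. Jensen's inequality and (6) give $n\mathbf E_{\mathbf Q}[R]\le G(\bar q,L)$.

In case (H) take $\ell=\ell_{\boldsymbol\alpha}+\rho L$, so that $\lfloor\ell\rfloor\ge\rho L$. In the same way,

$$n\mathbf E_{\mathbf Q}[R]\le e^{g(\rho L)}G\big(\bar q,(1+\rho)L\big)\le e^{g(\rho L)+\rho}G(\bar q,L)\le e^\Delta G(\bar q,L).$$

In case (B) take $\ell=\ell_{\boldsymbol\alpha}$ and $c=64\rho^2\log^2(4m)$. Where $\ell_{\boldsymbol\alpha}\le2L_\infty$ we have $3\sqrt{c\ell_{\boldsymbol\alpha}}\le\Delta$. By (6), the remaining $\boldsymbol\alpha$ have $\mathbf Q$-probability at most $e^{-L_\infty}\le1/(em^2)$. Therefore

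$$n\mathbf E_{\mathbf Q}[R]\le e^\Delta G\big(\bar q,L-\tfrac25\big)+\frac1{em}\le e^\Delta G(\bar q,L).\qquad\square$$

Case (S) with $\gamma=0$, $\bar q=0$ and $\mathbf Q=\mathbf P(\cdot\mid A)$ is exactly (1). General posteriors in the sparse case were already treated by Laviolette and Marchand (2005), so the new content lies in cases (H) and (B).

In case (H), for $L\le m$ and $\rho\le1$,

$$\Delta\le17\rho\log\frac{em}L+17\rho\log\frac2{\rho^2}.$$

Thus $e^\Delta$ is at most a universal constant once $\gamma\ge\tau\log(em/L)$. It tends to one as the ratio of these two quantities grows. In that limit a dense classifier obeys the bound of a sparse one, leading constant included.

**Remark 1.** The kernel and the parameters $d,\tau,\gamma$ may be selected from a countable family after seeing the data, by dividing $\delta$ among its members. As in (1), the choice of coefficients is still paid for through the prior.

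**Example 1 (Parzen windows).** Let $k(z_j,x)=y_jk_0(x_j,x)$, where $k_0$ is positive semidefinite and $k_0(x,x)\le1$. Take $d=0$, fix $\delta$, and put all prior mass on $\boldsymbol\alpha=(\tau,\dots,\tau)$. Suppose every training margin is at least $\gamma=\tau\log^2m$. Margins of this size arise when a narrow window holds about $\log^2m$ examples. Theorem 2 gives

$$R\le(2+o(1))\frac{\log m}m.$$

For comparison, the weight vector in feature space satisfies $\|w\|^2=\sum_j\tau y_jf_{\boldsymbol\alpha,\boldsymbol z}(x_j)\ge m\tau\gamma$. The term $\|w\|^2/(\gamma^2m)$ in the optimal margin bound is therefore at least $\rho$. The ramp loss of width $\gamma$ has uniform stability $2\rho$, so the stability bounds also contain a term of order at least $\rho$. Both approaches certify an error of order $1/\log^2m$ at best.

**Example 2 (Perceptron with a dense start).** Start the kernel perceptron at the Parzen classifier of Example 1. Update it with a fixed step size whenever a training margin is below $\gamma$. At most $\binom{m+d}d$ coefficient vectors can be reached within $d$ updates, and all lie in $A_{d,\tau}$. Give them a uniform prior. If the algorithm stops within $d$ updates, then

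$$R\le\frac{e^\Delta}{m-d}\left(\log\binom{m+d}d+2\log m+\log\frac1\delta+1\right).$$

Only the updates are charged, although all $m$ coefficients are non-zero.

### 4.2. A Soft Margin Bound for Indefinite Kernels

In case (B), Theorem 2 asks for a margin of order $\tau\sqrt{L_\infty}\log m$. The logarithm can be removed by counting margin errors softly.

**Definition 6 (Soft margin errors).** Let $\chi(u):=\exp\big(-\sqrt{\max(u,0)}\big)$. For $\theta>0$ put

$$\tilde q_\theta:=\sum_{j=1}^m\chi\big(y_jf_{\boldsymbol\alpha,\boldsymbol z}(x_j)/\theta\big).$$

**Theorem 3 (Soft margin bound).** *There is a universal constant $C$ with the following property. Fix a bounded kernel, $d<m$ and $\tau>0$. For any prior, any distribution on $\mathcal Z$ and any $\delta\in(0,1]$, with probability at least $1-\delta$, every $\mathbf Q$ with $\mathbf Q(A_{d,\tau})=1$ satisfies*

$$\mathbf E_{\mathbf Q}[R]\le C\,\frac{\mathbf E_{\mathbf Q}[\tilde q_\theta]+L_\infty}{m-d},\qquad\theta:=\tau\sqrt{L_\infty}.$$

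The proof replaces the cover by a procedure that guesses a failing set one element at a time. Its analysis averages over the order of the elements, a device familiar from entropy proofs in combinatorics (Radhakrishnan, 1997).

*Proof.* Fix $\boldsymbol\alpha\in A_{d,\tau}$ and $p\in[n]$, and put $T_p:=p+\tilde q_{\tau\sqrt p}$. We first show that

$$\mathbf E_{\boldsymbol z}\big[(nR/T_p)^p\big]\le e^{13p}. \tag{7}$$

Assume again that $|\alpha_j|\le\tau$ for $j\le n$, and draw ghost examples $z_1',\dots,z_n'$. For $I\subset[n]$ with $|I|=p$, let $\boldsymbol z^I$ be $\boldsymbol z$ with $z_j$ replaced by $z_j'$ for all $j\in I$. Call $I$ failing if the classifier built on $\boldsymbol z^I$ misclassifies $z_i$ for all $i\in I$.

Fix all the examples, and put $s_i(I):=y_if_{\boldsymbol\alpha,\boldsymbol z^I}(x_i)/(\tau\sqrt p)$ for $i\in[n]$. Then $s(I)=b+\sum_{j\in I}v_j$, where the vectors $b,v_j\in\mathbb R^n$ do not depend on $I$ and $\|v_j\|_\infty\le2/\sqrt p$.

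Generate a sequence $i_1,\dots,i_p$ in $[n]$ as follows. Given its first $r$ terms, form

$$\hat s^{\,r}:=b+\frac pr(v_{i_1}+\dots+v_{i_r}),\qquad\hat s^{\,0}:=b,$$

and choose $i_{r+1}=i$ with probability $\chi(\hat s_i^{\,r})/\sum_l\chi(\hat s_l^{\,r})$. Let $\pi(I)$ be the probability that the sequence is an ordering of $I$. Then $\sum_I\pi(I)\le1$.

To bound $\pi(I)$ from below for a failing $I$, let $i_1,\dots,i_p$ now be a uniformly random ordering of $I$. For $0\le r<p$ put

$$\varepsilon^r:=\hat s^{\,r}-s(I),\qquad\sigma_r^2:=\frac{8p}{r+1}\ge8.$$

For each $i$ we have $\mathbf E e^{|\varepsilon_i^r|/\sigma_r}\le2\sqrt e$. For $r\ge1$ this follows from Hoeffding's inequality without replacement, and for $r=0$ from $|\varepsilon_i^0|\le\sigma_0$. Since $\sqrt x\le\sigma_r/4+x/\sigma_r$, we obtain $\mathbf E e^{\sqrt{|\varepsilon_i^r|}}\le e^{\sigma_r}$. Also $\chi(\hat s_i^{\,r})\le\chi(s_i(I))e^{\sqrt{|\varepsilon_i^r|}}$ and $\sum_i\chi(s_i(I))\le T_p(\boldsymbol z^I)$. Jensen's inequality now gives

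$$\mathbf E\log\sum_i\chi(\hat s_i^{\,r})\le\sigma_r+\log T_p(\boldsymbol z^I). \tag{8}$$

For $r\ge1$, the variance bound in Appendix A gives $\mathbf E(\varepsilon_i^r)^2\le\sigma_r^2(p-r)/(p-1)$. Given the first $r$ terms, $i_{r+1}$ is uniform on $p-r$ elements of $I$. Therefore

$$\mathbf E(\varepsilon^r_{i_{r+1}})^2\le\frac1{p-r}\sum_{i\in I}\mathbf E(\varepsilon_i^r)^2\le2\sigma_r^2,$$

and the same bound holds for $r=0$. Because $s_i(I)\le0$ on $I$,

$$\mathbf E\log\chi(\hat s^{\,r}_{i_{r+1}})\ge-\mathbf E\sqrt{|\varepsilon^r_{i_{r+1}}|}\ge-(2\sigma_r^2)^{1/4}\ge-\sigma_r. \tag{9}$$

We have $\sum_{r<p}\sigma_r\le6p$. By (8), (9) and Jensen's inequality over the $p!$ orderings,

$$\pi(I)\ge p!\,e^{-12p}\,T_p(\boldsymbol z^I)^{-p}.$$

Summing over failing $I$ and taking expectations as in (2) gives $\binom np p!\,\mathbf E_{\boldsymbol z}[(R/T_p)^p]\le e^{12p}$. Since $\binom np p!\ge(n/e)^p$, this proves (7).

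Now put $X_p:=nR/(2e^{13}T_p)$ on $A_{d,\tau}$ and $X_p:=0$ elsewhere. By (7), $\mathbf E_{\boldsymbol z}\sum_pX_p^p\le1$. So with probability at least $1-\delta$ we have $\mathbf E_{\mathbf P}[X_p^p]\le1/\delta$ for all $p\in[n]$.

Given $\mathbf Q$, we may assume $L_\infty\le n$ and take $p=\lfloor L_\infty\rfloor\ge\log m$. Then $\mathbf E_{\mathbf Q}[X_p^p]\le e^{L_\infty}\le e^{2p}$, so $\mathbf Q(X_p>e^3)\le e^{-p}\le1/m$. Hence

$$n\mathbf E_{\mathbf Q}[R]\le2e^{16}\,\mathbf E_{\mathbf Q}[T_p]+1.$$

Finally $T_p\le L_\infty+\tilde q_\theta$, because $\tilde q_\theta$ is non-decreasing in $\theta$. □

## 5. Lower Bounds on the Margin

In this section all labels are $+1$, and both prior and posterior are concentrated on $\boldsymbol\alpha=(1,\dots,1)$. Thus $d=0$, $\tau=1$ and $L=L_\infty=\log(em^2/\delta)$. Other values of $\tau$ follow by scaling. We consider the range

$$m\ge2,\qquad10\log m\le L\le cm. \tag{10}$$

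In this range $e^{-L/2}>\delta$, so an event of probability $e^{-L/2}$ refutes a bound claimed with confidence $1-\delta$. Taking $c$ small forces $m$, $L$ and $m/L$ to be large.

### 5.1. The Positive Semidefinite Case

**Theorem 4 (A logarithmic margin is necessary).** *For every $C\ge1$ there is $c>0$ such that, under (10), there are a bounded positive semidefinite kernel and a distribution for which, with probability at least $e^{-L/2}$,*

$$q_\gamma=0\ \text{ at }\ \gamma=c\log(m/L),\qquad\text{and}\qquad R>CL/m.$$

*Proof.* We use an occupancy problem in which the prediction error is the missing mass. Throughout, $c$ is sufficiently small in terms of $C$. Put

$$\epsilon:=\frac Lm,\quad\mu:=\frac13\log\frac1\epsilon,\quad\eta:=\frac1{16C},\quad D:=\Big\lfloor\frac{CL}\mu\Big\rfloor+1,\quad M:=\big\lceil De^{(1-\eta)\mu}\big\rceil.$$

Since $\mu\le L$, we have $CL<D\mu\le2CL$ and $M\mu\le4CL\epsilon^{-1/3}\le m/8$.

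Let $\mathcal X=\{0,1,\dots,M\}$, where each of the points $1,\dots,M$ has probability $\mu/m$. Take $k(x,x')=\mathbb I_{x=x'}-\frac1{2m}$, which is positive semidefinite because $M+1\le2m$. If $N_x$ counts the occurrences of $x$ in the sample, then $f(x)=N_x-\frac12$.

Choose $c_0\in(0,1)$ with $c_0\log(e/c_0)\le\eta$. Let $E$ be the event that exactly $D$ of the counts $N_1,\dots,N_M$ vanish, the others exceed $c_0\mu$, and their total $T$ is at most $4M\mu$. On $E$ we have $N_0\ge m/2$, so every training margin is at least $c_0\mu-\frac12\ge\gamma$. Also $R=D\mu/m>CL/m$.

Suppose first that the $M$ counts are independent Poisson variables of mean $\mu$. Each is at most $c_0\mu$ with probability at most $e^{-(1-\eta)\mu}\le\frac12$ (Appendix A). Conditional on exceeding $c_0\mu$, each therefore has mean at most $2\mu$. By Markov's inequality the condition on $T$ costs at most a factor of two. So $E$ has Poisson probability at least

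$$\frac12\binom MDe^{-\mu D}\big(1-e^{-(1-\eta)\mu}\big)^M\ge\frac12e^{-\eta\mu D-4D}\ge\frac12e^{-L/8-8CL/\mu},$$

where we used $\binom MD\ge(M/D)^D$ and $1-x\ge e^{-2x}$ on $[0,\frac12]$.

For any count vector with $T\le4M\mu\le m/2$, the ratio of its true probability to its Poisson probability is

$$e^{M\mu}\Big(1-\frac{M\mu}m\Big)^{m-T}\prod_{i<T}\Big(1-\frac im\Big)\ge\exp\Big(-\frac{(M\mu)^2+T^2}m\Big)\ge e^{-272C^2\epsilon^{1/3}L}.$$

Here we also used $1-x\ge e^{-x-x^2}$ on $[0,\frac12]$. For small $c$, the product of the two lower bounds is at least $e^{-L/2}$. □

Thus in case (H) the factor $e^\Delta$ cannot be replaced by any constant at margins $o(\tau\log(m/L))$. The scale found in Theorem 2 is optimal throughout the range (10).

### 5.2. The Indefinite Case

The second construction uses mutually unbiased bases (Wootters and Fields, 1989) and the pigeonhole argument of discrepancy theory (see Spencer, 1985).

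**Theorem 5 (A margin of order $\sqrt L$ is necessary).** *For every $C\ge1$ there is $c>0$ such that, under (10), there are a bounded symmetric kernel and a distribution for which, with probability at least $e^{-L/2}$,*

$$q_\gamma\le L\ \text{ and }\ \tilde q_\gamma\le2L\ \text{ at }\ \gamma=c\sqrt L,\qquad\text{and}\qquad R>CL/m.$$

*Proof.* Put $a:=4Ce^{16C+4}$ and $\beta:=1/(4\sqrt a)$. Choose $\eta\in(0,\frac12)$ so that

$$4\eta\log\big(1+8\sqrt{C/\eta}/\beta\big)\le\tfrac18. \tag{11}$$

These constants depend only on $C$, and $c$ is sufficiently small in terms of them. Let $N:=2\lfloor CL\rfloor+2$, so that $2CL<N\le4CL$. By Bertrand's postulate there is an odd prime $r\in[\eta L,2\eta L]$. Let $M\in[aL,2aL]$ be a multiple of $r$. As $L$ is large, $M\le r^2$.

Let $U\subset\mathbb C^r$ consist of the $M$ vectors $\big(e^{2\pi\mathrm i(sj^2+tj)/r}\big)_{0\le j<r}$ with integers $0\le s<M/r$ and $0\le t<r$. For each $s$ they form an orthogonal basis of vectors of squared norm $r$. Together with the Gauss sum in Appendix A, this gives

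$$|\langle u,u'\rangle|\le\sqrt r\quad(u\ne u'),\qquad\sum_{u\in U}|\langle w,u\rangle|^2=M\|w\|^2\quad(w\in\mathbb C^r). \tag{12}$$

Take $\mathcal X=\{*\}\cup U\cup(-U)$. Give $*$ probability $1-N/m$ and spread the rest uniformly. For $x,x'\ne*$ define

$$k(*,*)=1,\qquad k(*,x)=k(x,*)=-\frac1m,\qquad k(x,x')=\begin{cases}0&x'=\pm x,\\-\operatorname{Re}\langle x,x'\rangle/\sqrt r&\text{otherwise}.\end{cases}$$

This kernel is symmetric and bounded.

The number of inputs different from $*$ is binomial with mode $N$, so it equals $N$ with probability at least $1/(m+1)$. Condition on this event. Call these inputs $x_1,\dots,x_N$ and their sum $S$. For each $u\in U$ we have $f(u)+f(-u)=-2(m-N)/m<0$. Hence $R\ge N/(2m)>CL/m$.

We next show that $S$ is small with sufficient probability. By symmetry we can write $S=S_1-S_2$, where $S_1,S_2$ are IID and $\mathbf E\|S_1\|^2=Nr/2$. Each lies in the ball of radius $\sqrt{Nr}$ with probability at least $\frac12$. By the volume bound in Appendix A and (11), this ball can be partitioned into at most

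$$\big(1+4\sqrt{N/r}/\beta\big)^{2r}\le e^{L/8}$$

cells of diameter at most $\beta r$. By the Cauchy–Schwarz inequality, $S_1$ and $S_2$ fall in the same cell with probability at least $\frac14e^{-L/8}$. In that case $\|S\|\le\beta r$.

Call $x_j$ a repeat if it equals an earlier input up to sign. The probability of at least $L/4$ repeats is at most $2^N(N/M)^{L/4}\le e^{-L}$. So with overall probability at least

$$\frac{\frac14e^{-L/8}-e^{-L}}{m+1}\ge e^{-L/2},$$

the conditioning event occurs, $\|S\|\le\beta r$, and there are fewer than $L/4$ repeats.

On this event, fewer than $L/2$ of the $x_j$ agree with another up to sign. By (12), at most $4M\beta^2\le L/2$ vectors $u\in U$ have $|\langle S,u\rangle|>r/2$. All but at most $L$ of the $x_j$ therefore satisfy

$$f(x_j)=\frac{r-\operatorname{Re}\langle S,x_j\rangle}{\sqrt r}-\frac{m-N}m\ge\frac{\sqrt r}2-1\ge\frac{\sqrt{\eta L}}4.$$

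Also $f(*)\ge m/2$. For small $c$ this gives $q_\gamma\le L$ and

$$\tilde q_\gamma\le L+4CL\,\chi\Big(\frac{\sqrt\eta}{4c}\Big)+m\,\chi\Big(\frac{\sqrt m}{2c}\Big)\le2L.\qquad\square$$

Thus the scale $\theta=\tau\sqrt{L_\infty}$ in Theorem 3 is optimal up to a constant. The margin required in case (B) of Theorem 2 is optimal up to a factor of order $\log m$.

## 6. Conclusions

The PAC-Bayesian compression bound does not need vanishing coefficients. An example whose coefficient is small compared with the margin serves almost as well for testing as one that is absent from the expansion. This answers the question of Graepel et al. (2005) under a margin condition, and the lower bounds show that such a condition cannot be dropped.

The margin required depends on the kernel. It is of order $\tau\log(em/L)$ for positive semidefinite kernels. For arbitrary bounded kernels it is of order $\tau\sqrt L$ in the subset bound, when margin errors are counted softly.

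For indefinite kernels with the exact count $q_\gamma$, a factor $\log m$ remains between our upper and lower bounds. We have also not optimized the numerical constants, which are large in Theorem 3.

## Appendix

## A. Basic Results

The following standard facts are used in the proofs.

### A.1. Tail Bounds

Let $S$ be the sum of $r$ values from an interval of length $w$, drawn either IID or uniformly without replacement from a finite population. Then, for $\lambda\in\mathbb R$ and $x>0$ (Hoeffding, 1963),

$$\mathbf Ee^{\lambda(S-\mathbf ES)}\le e^{\lambda^2rw^2/8},\qquad\Pr(|S-\mathbf ES|\ge x)\le2e^{-2x^2/(rw^2)}.$$

When sampling without replacement from a population of size $p\ge2$,

$$\operatorname{Var}S\le\frac{rw^2}4\cdot\frac{p-r}{p-1}.$$

If $X$ is Poisson with mean $\mu$ and $0<c<1$, then $\Pr(X\le c\mu)\le e^{-\mu}(e/c)^{c\mu}$.

### A.2. Change of Measure

For probability measures $\mathbf Q\ll\mathbf P$ and any function $F\ge0$,

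$$\mathbf E_{\mathbf Q}[F]\le\mathrm{KL}(\mathbf Q\|\mathbf P)+\log\mathbf E_{\mathbf P}[e^F],\qquad\mathbf E_{\mathbf Q}[F]\le\Big\|\frac{d\mathbf Q}{d\mathbf P}\Big\|_\infty\mathbf E_{\mathbf P}[F].$$

### A.3. Volumes and Gauss Sums

A Euclidean ball of radius $a$ in $\mathbb R^N$ can be covered by at most $(1+2a/b)^N$ balls of radius $b$.

If $r$ is an odd prime and $s,t$ are integers with $r\nmid s$, then $\big|\sum_{j=0}^{r-1}e^{2\pi\mathrm i(sj^2+tj)/r}\big|=\sqrt r$.
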